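# The Limit of Greedy Mixing in Decentralized Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Decentralized learning allows the averaging weights of a network to be re-optimized during training. The most direct rule is greedy: in every step, use the doubly stochastic matrix that leaves the least disagreement. We determine where this feedback loop ends up. For small stepsizes and high-dimensional noise of equal level across nodes, the greedy matrices track one symmetric matrix, the minimizer of an explicit log-determinant program. This holds on every connected graph and for smooth non-convex objectives. It gives the exact leading term of the consensus distance, which can be polynomially larger than that of fixed weights that ignore the data. For plain averaging, greedy mixing reaches consensus in one round or never, and under arbitrarily weak high-dimensional perturbations it has the rate of the fastest mixing Markov chain. The proofs use a free energy that decreases because the transpose of tomorrow's mixing matrix is admissible today.

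## 1 Introduction

In decentralized SGD (D-SGD; Lian et al., 2017), nodes take local gradient steps and average their parameters with their neighbors. The graph is given, but the averaging weights are free. Classically they are chosen once, to optimize the spectral gap (Boyd et al., 2004).

Dandi et al. (2022) instead recompute the weights during training, by minimizing a mixing error over all admissible doubly stochastic matrices. They point out that the minimizer can be asymmetric. Their main algorithm applies this quadratic program to the gradients. In their Section 5.4 they also propose applying it to the parameters, as a way to obtain a good consensus factor and a small gradient mixing error together. We call this second proposal *greedy mixing*.

No fixed matrix beats greedy mixing in a single step. However, each greedy matrix shapes the state from which the next one is computed. We ask:

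*Do the re-optimized matrices converge, to what, and is the limit better than a matrix fixed in advance?*

Our contributions are:

1. We identify the limit of greedy mixing in D-SGD and its consensus distance (Theorem 1). On some graphs, fixed data-independent weights are better by a factor $\Omega(\sqrt n)$ with identical data, and $\Omega(n^2)$ with heterogeneous data.
2. For plain averaging, we show that the greedy contraction factor can only deteriorate with time (Proposition 1). Under weak perturbations it matches that of the best fixed symmetric matrix (Theorem 2).
3. We prove a convergence rate in which the consensus factor and the relative heterogeneity take their separately optimal values, with one communication round per step (Theorem 3).

## 2 Related Work

Koloskova et al. (2020) bound the complexity of D-SGD in terms of the consensus factor. Dandi et al. (2022) and Le Bars et al. (2023) replace the heterogeneity in these bounds by the heterogeneity left after mixing. For a fixed symmetric matrix, finer descriptions are known (Vogels et al., 2023). Takezawa et al. (2026) express the noise term through all eigenvalues, and Versini et al. (2026) expand the stationary bias to first order. Xiao et al. (2007) compute the fixed symmetric weights that minimize the stationary disagreement caused by noise. None of these works describes weights that are driven by the iterates.

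The closest work concerns state-dependent averaging. Nedić et al. (2009) study a load-balancing rule. Üstebay et al. (2010) let a node average with its most distant neighbor in value, and Verma et al. (2022) carry such rules over to convex optimization. Slowly refined weights on directed graphs are treated in arXiv:2612.18280. These papers prove convergence of the iterates and upper bounds on the error. The known limitations concern worst-case states. Üstebay et al. bound the worst-case one-step gain of their rule by the maximum degree, noting that this does not compare actual performance. Olshevsky and Tsitsiklis (2010) give a quadratic worst-case lower bound for smooth local rules. To our knowledge, the limit of the weights and the exact long-run rate of greedy mixing were not known.

Our Lyapunov argument is in the spirit of alternating minimization of divergences (Csiszár and Tusnády, 1984). Proposition 1 is a nonlinear analogue of the classical monotonicity of norm ratios in the symmetric power method.

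## 3 Setup

We minimize $f=\frac1n\sum_{i=1}^n f_i$ over $\mathbb R^d$ on a connected undirected graph with $n\ge2$ nodes. Let $\mathcal M$ be the set of doubly stochastic matrices supported on the edges and the diagonal. We write $\|\cdot\|$ for the Frobenius norm and $\|\cdot\|_2$ for the spectral norm. Let the columns of $U\in\mathbb R^{n\times(n-1)}$ be an orthonormal basis of $\mathbf 1^\perp$, and put $W_\perp=U^\top WU$. Define
$$\lambda=\min_{W\in\mathcal M}\|W_\perp\|_2<1,\qquad p=1-\lambda^2 .$$
A symmetric matrix attains the minimum. Thus $\lambda$ is the rate of the fastest mixing Markov chain, and $p$ is the best consensus factor of a fixed matrix.

The columns of $X^{(t)}\in\mathbb R^{d\times n}$ are the local parameters. They have mean $\bar x^{(t)}$ and consensus distance $\Xi_t=\frac1n\|X^{(t)}-\bar X^{(t)}\|^2$, where $\bar X=X\mathbf 1\mathbf 1^\top/n$. The stochastic gradients $\nabla f_i(x_i^{(t)})+\xi_i^{(t)}$ form the matrix $\partial F^{(t)}=\partial f(X^{(t)})+\xi^{(t)}$. D-SGD starts with $\Xi_0=0$.

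### 3.1 Standard Assumptions

**Assumption 1 (Smoothness).** Each $\nabla f_i$ is $L$-Lipschitz.

**Assumption 2 (Bounded variance).** Given the past, the $\xi_i^{(t)}$ are independent and centered, and $\frac1n\sum_i\mathbb E\|\xi_i^{(t)}\|^2\le\sigma^2$.

**Assumption 3 (Heterogeneity).** Let $G(x)$ have columns $\nabla f_i(x)-\nabla f(x)$. For all $x$,
$$\tfrac1n\|G(x)\|^2\le\zeta^2,\qquad \min_{W\in\mathcal M}\tfrac1n\|G(x)W\|^2\le\zeta'^2 .$$

Here $\zeta'\le\zeta$ is the relative heterogeneity of Dandi et al., optimized separately at each point.

### 3.2 Greedy Mixing

D-SGD has two standard forms, adapt-then-combine and combine-then-adapt:
$$X^{(t+1)}=(X^{(t)}-\eta\,\partial F^{(t)})W^{(t)},\tag{ATC}$$
$$X^{(t+1)}=X^{(t)}W^{(t)}-\eta\,\partial F^{(t)}.\tag{CTA}$$
The first is Algorithm 1 of Dandi et al. The second is the form of Lian et al., and is also their decoupled Algorithm 4 with $W_g=I$. In either form, **greedy mixing** takes any $W^{(t)}\in\mathcal M$ that minimizes $\Xi_{t+1}$.

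To identify the limit, we need noise that is spread over many directions.

**Assumption 4 (Noise of effective dimension $r$).** Given the past, every $\xi=\xi_i^{(t)}$ satisfies
$$\mathbb E\|\xi\|^2=\sigma^2>0,\qquad \mathbb E\,\xi\xi^\top\preceq\tfrac{\sigma^2}{r}I,\qquad \operatorname{Var}\|\xi\|^2\le\tfrac{2\sigma^4}{r}.$$

Isotropic Gaussian noise has $r=d$. The covariances may differ between nodes and may depend on the past.

## 4 Convergence Result

For $W\in\mathcal M$ with $\|W_\perp\|_2<1$, let
$$S_x(W)=\frac1n\big\|G(x)(I-W)^\dagger\big\|^2+\frac{\sigma^2}{n}\sum_{s\ge0}\|W_\perp^s\|^2 .$$
Then $\eta^2S_x(W)$ is the stationary consensus distance of (CTA) with the fixed matrix $W$ and gradients frozen at $x$. For symmetric such $W$, let
$$J_x(W)=\operatorname{Tr}\!\big[G(x)(I-W)^\dagger G(x)^\top\big]-\frac{\sigma^2}{2}\log\det\big(I-W_\perp^2\big).$$
This function is strictly convex and has a unique minimizer $W_\star(x)$. The theorems below are proved in the appendix.

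**Theorem 1.** *Let Assumptions 1–4 hold, let $\eta\le p/(8L)$, and let $\mathbb E\|\nabla f(\bar x^{(s)})\|^2\le\gamma^2$ for $s\le t$. Suppose that*
$$\theta^2:=\frac1r+\eta^2L^2\Big(1+\frac{\gamma^2}{\sigma^2}\Big)\le\frac14 .$$
*There is a constant $K$, bounded by a universal polynomial in $n$ and $\zeta/\sigma$, such that for $t\ge K\log(1/\theta)$, greedy (CTA) satisfies*
$$\mathbb E\big\|W^{(t)}-W_\star(\bar x^{(t)})\big\|^2\le K\theta^2\log^8(1/\theta),\tag{1}$$
$$\mathbb E\Big|\,\Xi_t/\eta^2-S_{\bar x^{(t)}}\big(W_\star(\bar x^{(t)})\big)\Big|\le K\sigma^2\,\theta\log^4(1/\theta).\tag{2}$$
*If $\zeta=0$, then (1) also holds for greedy (ATC).*

### 4.1 Discussion

Greedy mixing is free to use asymmetric and rapidly changing matrices. After a logarithmic number of steps it does neither, and its consensus distance is that of a single symmetric matrix. Moreover, this matrix minimizes $J_x$, whereas the long-run disagreement is $S_x$. The mismatch can be expensive.

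**Example 1 (Identical data).** If $\zeta=0$, then $W_\star$ maximizes $\det(I-W_\perp^2)$, so the limit of the data-aware rule depends on the graph alone. Take a path of $m$ nodes and attach $m$ leaves to each, so that $n=m(m+1)$. Then $S(W_\star)=\Omega(\sigma^2n)$, while a fixed symmetric matrix achieves $O(\sigma^2\sqrt n)$ (Appendix A.6).

**Example 2 (Ring).** Let the columns of $G=G(x)$, in ring order, form a regular $n$-gon of radius $\zeta\ge\sigma$. Then $S_x(W_\star)=\Omega(\zeta^2n^4)$. With $\Pi$ the cyclic shift, the fixed matrix $(I+\Pi)/2$ achieves $O(\zeta^2n^2)$.

*Proof.* Every symmetric $W\in\mathcal M$ has $\langle G(I-W),G\rangle\le(1-\cos\frac{2\pi}n)\|G\|^2$. Jensen's inequality over the eigenvalues gives $S_x(W)\ge\zeta^2(1-\cos\frac{2\pi}n)^{-2}$. Diagonalizing $\Pi$ gives
$$S_x\big(\tfrac{I+\Pi}2\big)=\frac{\zeta^2}{\sin^2(\pi/n)}+\frac{\sigma^2(n^2-1)}{3n}.\qquad\square$$

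It is the noise that forces symmetry. In Example 2, suppose the gradients are constant and $\sigma=0$. The state $X=-\eta G(I-\Pi)^\dagger$ is a regular polygon, so $\langle XW,X\rangle\ge\langle X\Pi,X\rangle$ for all $W\in\mathcal M$. This is the optimality condition for $W=\Pi$, and greedy (CTA) can stay there forever.

### 4.2 Greedy Averaging

Without gradients, both forms reduce to *greedy gossip*: $X^{(t+1)}=X^{(t)}W^{(t)}$, where $W^{(t)}$ minimizes $\|(X^{(t)}-\bar X^{(t)})W\|$.

**Proposition 1.** *From every start and in every dimension, greedy gossip satisfies $\Xi_{t+1}^2\le\Xi_t\,\Xi_{t+2}$. Hence it reaches exact consensus within one round or never, and in the latter case $\Xi_{t+1}/\Xi_t$ is nondecreasing.*

*Proof.* Let $Y_t=X^{(t)}-\bar X^{(t)}$. Then $Y_{t+1}$ is the point of least norm in the convex set $Y_t\mathcal M$, so $\|Y_{t+1}\|^2\le\langle Y_tW,Y_{t+1}\rangle$ for all $W\in\mathcal M$. For $W=(W^{(t+1)})^\top$, the right side equals $\langle Y_t,Y_{t+2}\rangle\le\|Y_t\|\|Y_{t+2}\|$. $\square$

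By comparison, averaging along one coordinate of a hypercube at a time gives exact consensus in $\log_2n$ rounds, for all data.

Special starting points can keep the greedy rate below $\lambda$. In high dimension, any perturbation removes this advantage. Consider
$$X^{(t+1)}=\big(X^{(t)}+\tau\|X^{(t)}-\bar X^{(t)}\|\,N^{(t)}\big)W^{(t)},\tag{3}$$
where the $N^{(t)}$ have independent $\mathcal N(0,\frac1{d(n-1)})$ entries and $W^{(t)}$ minimizes $\Xi_{t+1}$. The parameter $\tau$ is the relative size of the perturbation.

**Theorem 2.** *Fix a connected graph that is not complete, and fix $\tau>0$. There is a sequence $\varepsilon_d\to0$ such that, for every $d\ge4n$ and every start with $\Xi_0>0$, all limit points of $\frac1t\mathbb E\log\|X^{(t)}-\bar X^{(t)}\|$ as $t\to\infty$ lie in*
$$\big[\log\lambda-\varepsilon_d,\ \log\lambda+\tfrac12\log(1+\tau^2)\big].$$

Letting $d\to\infty$ and then $\tau\to0$, the rate is exactly $\lambda$.

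### 4.3 What Greedy Mixing Does Guarantee

The analysis of Dandi et al. needs matrices with a positive consensus factor, and a greedy matrix can be disconnected. A direct argument nevertheless confirms their intuition that the rule serves both design goals. It does not use Assumption 4.

**Theorem 3.** *Let Assumptions 1–3 hold and let $F_0=f(\bar x^{(0)})-\inf f<\infty$. For greedy (ATC) and greedy (CTA), there is a stepsize with $\frac1T\sum_{t<T}\mathbb E\|\nabla f(\bar x^{(t)})\|^2\le\varepsilon$ after*
$$T=\mathcal O\Big(\frac{\sigma^2}{n\varepsilon^2}+\frac{\zeta'+(\zeta+\sigma)\sqrt p}{p\,\varepsilon^{3/2}}+\frac1{p\,\varepsilon}\Big)\cdot LF_0$$
*iterations. Moreover, every $\eta\le p/(8L)$ gives $\mathbb E\,\Xi_t\le24\eta^2\big((\zeta+\zeta'/\sqrt p)^2+\sigma^2\big)/p$.*

The values $p$ and $\zeta'$ are in general attained by different matrices. Dandi et al. combine two such matrices by taking their product, which costs two rounds per step. Theorem 3 uses one round and pays the extra term $\zeta\sqrt p$. For (CTA), this term cannot be removed from the consensus bound.

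**Example 3 (Path).** On a path with an even number of nodes, let column $j$ of $G(x)$ be $(-1)^j\zeta v$ for a unit vector $v$. Averaging disjoint pairs shows that $\zeta'=0$, and $p=\Theta(n^{-2})$. For symmetric $W$, the columns $y_j$ of $G(I-W)^\dagger$ satisfy $w_{j,j+1}(y_{j+1}-y_j)=\zeta v$ for odd $j$, and $y_{j+1}=y_j$ for even $j$. Hence $S_x(W_\star)=\Omega(\zeta^2n^2)=\Omega(\zeta^2/p)$.

## 5 Conclusion and Future Work

Under high-dimensional noise, re-optimizing the mixing matrix at every step amounts to solving one convex program, whose objective is not the long-run disagreement. The limit depends only on the graph and on $G(x)^\top G(x)/\sigma^2$.

Our constant $K$ is a polynomial of large degree, so Theorem 1 is informative when $r$ and $1/(\eta L)$ are large compared with $n$ and $\zeta/\sigma$. We have not identified the limit for unequal noise levels, or for (ATC) with $\zeta>0$. It is also open whether unperturbed greedy gossip has rate $\lambda$ from almost every high-dimensional start. Our results concern the rule that mixes parameters, and make no claim about the gradient-based algorithm of Dandi et al.

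## A Proofs of Main Results

### A.1 Preliminaries

Put $k=n-1$. For $W,W'\in\mathcal M$ we have $WU=UW_\perp$ and $\|W-W'\|=\|W_\perp-W'_\perp\|$. Also $\|X-\bar X\|=\|XU\|$.

The set $\mathcal M_\perp=\{W_\perp:W\in\mathcal M\}$ is compact, convex, closed under transposition, and contains $I$. Its elements have spectral norm in $[\lambda,1]$. Let $A^\circ$ be a symmetric element of spectral norm $\lambda$. Giving each edge weight $1/n$ shows that $p\ge n^{-3}$.

If $A'$ minimizes $\|YA+B\|$ over $\mathcal M_\perp$ and $Y'=YA'+B$, then first-order optimality reads
$$\langle Y^\top Y',A-A'\rangle\ge0\qquad\text{for all }A\in\mathcal M_\perp.\tag{4}$$

### A.2 Recursion for the Free Energy

This subsection is deterministic. Fix $g\in\mathbb R^{d\times k}$. Consider $m_s\in\mathbb R^{d\times k}$, symmetric $\Gamma_s\succeq I$ and arbitrary $A_s\in\mathbb R^{k\times k}$ with
$$m_{s+1}=m_sA_s+g,\qquad\Gamma_{s+1}=A_s^\top\Gamma_sA_s+I,\tag{5}$$
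and suppose that $\|m_s\|^2+\operatorname{Tr}\Gamma_s\le R$ for all $s$. The mean and covariance of two consecutive states are $q_s=(z_s,\Sigma_s)$, where
$$z_s=[m_s,m_{s+1}],\qquad\Sigma_s=\begin{pmatrix}\Gamma_s&\Gamma_sA_s\\A_s^\top\Gamma_s&\Gamma_{s+1}\end{pmatrix}.$$

For a pair $q=(z,\Sigma)$ with $\Sigma\succ0$, put $\|q\|^2=\|z\|^2+\|\Sigma\|^2$. Let $C(q)$ be the upper right block of $z^\top z+\Sigma$, and write $C_s=C(q_s)=m_s^\top m_{s+1}+\Gamma_sA_s$. The *free energy* is
$$\Phi_A(q)=\tfrac12\langle M_A,z^\top z+\Sigma\rangle-\langle[g,g],z\rangle-\tfrac12\log\det\Sigma,\qquad M_A=\begin{pmatrix}I&-A\\-A^\top&I\end{pmatrix}.$$
It is convex in $q$ when $\|A\|_2\le1$. It satisfies
$$\Phi_A(q)=\Phi_{A'}(q)+\langle C(q),A'-A\rangle,\qquad\nabla\Phi_A(q)=\big(zM_A-[g,g],\ \tfrac12(M_A-\Sigma^{-1})\big).\tag{6}$$

The quadratic form of $\Sigma_s^{-1}$ on a row vector $(x,y)$ is $x\Gamma_s^{-1}x^\top+\|y-xA_s\|^2$. Therefore $\det\Sigma_s=\det\Gamma_s$ and
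$$\Sigma_s^{-1}=M_{A_s}-\operatorname{diag}(\Delta_s,0),\qquad\Delta_s:=I-A_sA_s^\top-\Gamma_s^{-1}.\tag{7}$$
Since $\|A_s\|_2^2\le R-1$ and $\operatorname{Tr}\Sigma_s\le2R$, we have $(2R)^{-1}I\preceq\Sigma_s\preceq2RI$. Set
$$a=4R^2,\qquad c=1/(16R^2).$$
On this range of matrices, inversion is $a$-Lipschitz. The function $-\frac12\log\det$ exceeds each of its linearizations by at least $c$ times the squared distance.

**Lemma 1 (Time reversal).** *Let $\tilde q_s$ be $q_s$ with its two time indices exchanged, and let $u_s=\|\tilde q_s-q_{s+1}\|$. Then:*

1. $\Phi_{A_s}(q_s)-\Phi_{A_{s+1}}(q_{s+1})\ge cu_s^2+\langle C_s,A_{s+1}^\top-A_s\rangle$.
2. *Each of $\|\Delta_s\|$, $\|\Delta_{s+1}\|$ and $\|A_{s+1}^\top-A_s\|$ is at most $au_s$.*
3. $\|\nabla\Phi_{A_{s+1}}(q_{s+1})\|\le2a\sqrt R\,u_s$.

*Proof.* By (5)–(7),
$$\nabla\Phi_{A_{s+1}}(q_{s+1})=\big([m_sA_s-m_{s+2}A_{s+1}^\top,\ 0],\ \tfrac12\operatorname{diag}(\Delta_{s+1},0)\big).\tag{8}$$
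The pairs $\tilde q_s$ and $q_{s+1}$ share the first block $m_{s+1}$ of $z$ and the upper left block $\Gamma_{s+1}$ of $\Sigma$. Hence (8) is orthogonal to $\tilde q_s-q_{s+1}$. Expanding around $q_{s+1}$ gives
$$\Phi_{A_{s+1}}(\tilde q_s)-\Phi_{A_{s+1}}(q_{s+1})\ge\tfrac12\|m_s-m_{s+2}\|^2+c\|\tilde\Sigma_s-\Sigma_{s+1}\|^2\ge cu_s^2 .$$
Since $\Phi_{A_{s+1}}(\tilde q_s)=\Phi_{A_{s+1}^\top}(q_s)$, claim 1 follows from (6).

Claim 2 follows from the Lipschitz bound for inversion and
$$\tilde\Sigma_s^{-1}-\Sigma_{s+1}^{-1}=\begin{pmatrix}\Delta_{s+1}&A_{s+1}-A_s^\top\\A_{s+1}^\top-A_s&-\Delta_s\end{pmatrix}.$$

For claim 3, write the first block of (8) as $(m_s-m_{s+2})A_s+m_{s+2}(A_s-A_{s+1}^\top)$. The norm of (8) is then at most $(\sqrt R+a\sqrt R+a/2)u_s\le2a\sqrt R\,u_s$. $\square$

**Lemma 2 (The rest point).** *The function $\langle g(I-A)^{-1},g\rangle-\frac12\log\det(I-A^2)$ has a unique minimizer $A_\star$ among symmetric $A\in\mathcal M_\perp$ with $\|A\|_2<1$. Put $m_\star=g(I-A_\star)^{-1}$ and $\Gamma_\star=(I-A_\star^2)^{-1}$. These form a constant solution of (5), whose pair $q_\star$ satisfies $\nabla\Phi_{A_\star}(q_\star)=0$. Moreover,*
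$$\langle C(q_\star),A-A_\star\rangle\ge0\ \ \text{for all }A\in\mathcal M_\perp,\qquad\|m_\star\|^2+\operatorname{Tr}\Gamma_\star\le\frac{\|g\|^2+k}{(1-\lambda)^2}.$$

*Proof.* The first term is convex and nonnegative. The second equals $-\frac12\log\det(I-A)-\frac12\log\det(I+A)$, is strictly convex, and tends to infinity as $\|A\|_2\to1$. The domain contains $A^\circ$. So $A_\star$ exists and is unique. Equation (5) holds by substitution, and $\nabla\Phi_{A_\star}(q_\star)=0$ follows from (8), since $\Delta_\star=0$.

The gradient of the minimized function at $A_\star$ is $m_\star^\top m_\star+\Gamma_\star A_\star=C(q_\star)$. This gives the variational inequality for symmetric $A$. It extends to all of $\mathcal M_\perp$ because $C(q_\star)$ is symmetric.

That inequality says that $A_\star$ minimizes the convex function $\|m_\star A+g\|^2+\operatorname{Tr}(A^\top\Gamma_\star A)+k$. The minimum value is $v=\|m_\star\|^2+\operatorname{Tr}\Gamma_\star$. Comparing with $A^\circ$ gives $\sqrt v\le\lambda\sqrt v+\sqrt{\|g\|^2+k}$. $\square$

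**Lemma 3 (Robust linear convergence).** *Let $A_1,\dots,A_\ell\in\mathcal M_\perp$, $\ell\ge2$, satisfy (5). Let $R$ bound $\|m_s\|^2+\operatorname{Tr}\Gamma_s$ for $1\le s\le\ell+1$ and for $s=\star$. Suppose that*
$$\langle C_s,A-A_s\rangle\ge-\beta\|A-A_s\|\qquad\text{for all }A\in\mathcal M_\perp,\ 1\le s\le\ell.\tag{9}$$
*Then $\|A_\ell-A_\star\|^2+\|q_\ell-q_\star\|^2\le K_R(e^{-\ell/K_R}+\beta^2)$, where $K_R$ is a universal polynomial in $R$.*

*Proof.* Put $b=a^2\beta^2/(2c)$, so that $a\beta x\le\frac c2x^2+b$ for all $x$. Let
$$D_s=\|q_s-q_\star\|,\qquad h_s=\Phi_{A_s}(q_s)-\Phi_{A_\star}(q_\star)+b.$$
By (7), $\|A_s-A_\star\|\le aD_s$.

*Descent.* Apply (9) with $A=A_{s+1}^\top$, which lies in $\mathcal M_\perp$. Lemma 1 gives
$$h_s-h_{s+1}\ge cu_s^2-a\beta u_s\ge\tfrac c2u_s^2-b.\tag{10}$$

*Growth.* We have $\nabla\Phi_{A_\star}(q_\star)=0$ and $M_{A_\star}=\Sigma_\star^{-1}\succeq(2R)^{-1}I$. Hence $\Phi_{A_\star}(q_s)-\Phi_{A_\star}(q_\star)\ge cD_s^2$. By (6) and (9) with $A=A_\star$,
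$$h_s\ge cD_s^2-a\beta D_s+b\ge\tfrac c2D_s^2.\tag{11}$$

*Upper bound.* By (6) and Lemma 2, $\Phi_{A_\star}(q_\star)\ge\Phi_{A_{s+1}}(q_\star)$. Convexity of $\Phi_{A_{s+1}}$, Lemma 1 and (11) then give
$$h_{s+1}\le2a\sqrt R\,u_sD_{s+1}+b\le\tfrac12h_{s+1}+\frac{4a^2R}{c}u_s^2+b.$$

With $Q=16a^2R/c^2$, the last display says $h_{s+1}\le Q\cdot\frac c2u_s^2+2b$. Since $u_1\le5R$, we get $h_2\le25QR^2+2b$. Inserting (10) yields
$$h_{s+1}\le\frac Q{Q+1}h_s+2b.$$
Iterate this inequality and apply (11). $\square$

### A.3 Proof of Theorem 1

Below, $K$ may change from line to line. It is always polynomially bounded in $n$ and $\zeta/\sigma$, and it does not depend on the window length $\ell$. For (CTA), set
$$V_s=\frac{X^{(s)}U}{\eta\sigma},\quad g_s=-\frac{\partial f(X^{(s)})U}{\sigma},\quad N_s=-\frac{\xi^{(s)}U}{\sigma},\quad A_s=W^{(s)}_\perp .$$
Then $V_{s+1}=V_sA_s+g_s+N_s$. Smoothness gives $\|g_s+G(\bar x^{(s)})U/\sigma\|\le\eta L\|V_s\|$.

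**Step 1: the state is bounded.** Let $\omega_s=\sum_i\big|\|\xi_i^{(s)}\|^2/\sigma^2-1\big|$. Then $\|N_s\|\le\|\xi^{(s)}\|/\sigma\le\sqrt n+\omega_s$ and $\mathbb E\omega_s^2\le2n^2/r$. Compare the greedy choice with $A^\circ$ and use $\lambda+\eta L\le1-p/4$:
$$\|V_{s+1}\|\le(1-p/4)\|V_s\|+\sqrt n(1+\zeta/\sigma)+\omega_s .$$
Hence $\|V_s\|\le K+Z_s$, where $Z_s=\sum_{u<s}(1-p/4)^{s-1-u}\omega_u$ has $\mathbb EZ_s^2\le K/r$.

Fix $2\le\ell\le t$ and put $t_0=t-\ell$. The event $\mathcal E=\{Z_s\le1\text{ for }t_0\le s\le t+1\}$ fails with probability at most $K\ell/r$. On $\mathcal E$ we have $\|V_s\|\le K$ for $t_0\le s\le t+1$, and $\|\xi^{(s)}\|\le K\sigma$ for $t_0\le s\le t$.

**Step 2: the Gram matrices follow (5).** Let $g=-G(\bar x^{(t)})U/\sigma$, so that $A_\star=W_\star(\bar x^{(t)})_\perp$. Run (5) with the realized matrices $A_s$, starting from $m_{t_0}=V_{t_0}$ and $\Gamma_{t_0}=0$. Then $\Gamma_s\succeq I$ for $s>t_0$.

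Put $P_{u,s}=A_{u+1}\cdots A_{s-1}$. With all sums over $t_0\le u<s$, we have $V_s=m_s+\nu_s+\delta_s$, where
$$\nu_s=\sum_uN_uP_{u,s},\qquad\delta_s=\sum_u(g_u-g)P_{u,s},\qquad m_s=V_{t_0}P_{t_0-1,s}+g\sum_uP_{u,s}.$$
Likewise $\Gamma_s=\sum_uP_{u,s}^\top P_{u,s}$ and $\Gamma_sA_s=\sum_uP_{u,s}^\top P_{u,s+1}$.

The products $P_{u,s}$ depend on the noise, but we only use $\|P_{u,s}\|_2\le1$. With $u,v$ now ranging over $t_0,\dots,t$, define
$$\epsilon_1=\sum_u\|g_u-g\|,$$
$$\epsilon_2=\sum_{u,v}\|N_u^\top N_v-1_{u=v}I\|+\sum_u\big(\|V_{t_0}^\top N_u\|+(\ell+1)\|g_{t_0}^\top N_u\|\big).$$
On $\mathcal E$, the following hold for $t_0\le s,s'\le t+1$:

- $\|\delta_s\|\le\epsilon_1$.
- $\|m_s^\top\nu_{s'}\|\le\epsilon_2+K\ell^2\epsilon_1$, because $\|g^\top N_u\|\le\|g_{t_0}^\top N_u\|+K\epsilon_1$.
- $\|\nu_s^\top\nu_{s'}-\sum_{u<\min(s,s')}P_{u,s}^\top P_{u,s'}\|\le\epsilon_2$.

Put $\beta=K\ell^2\epsilon_1+3\epsilon_2$ for a suitable $K\ge1$, and let $\mathcal E'=\mathcal E\cap\{\beta\le1\}$. On $\mathcal E'$,
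$$\|V_s^\top V_s-m_s^\top m_s-\Gamma_s\|\le\beta\quad(s\le t+1),\qquad\|V_s^\top V_{s+1}-C_s\|\le\beta\quad(s\le t).\tag{12}$$

**Step 3: the error is small.** Assumption 4 gives $\mathbb E\langle\xi_i^{(u)},\xi_j^{(v)}\rangle^2\le\sigma^4/r$ for $(i,u)\ne(j,v)$, and it bounds the variance of $\|\xi_i^{(u)}\|^2$. The matrices $V_{t_0},g_{t_0}$ and the event $\{Z_{t_0}\le1\}\supseteq\mathcal E$ are determined before the noise of step $t_0$ is drawn. Both matrices have norm at most $K$ on that event. Hence $\mathbb E[1_{\mathcal E}\epsilon_2^2]\le K\ell^4/r$.

On $\mathcal E$ we have $\|\bar x^{(s+1)}-\bar x^{(s)}\|\le\eta(\|\nabla f(\bar x^{(s)})\|+K\sigma)$. Since $G$ is $\sqrt nL$-Lipschitz,
$$1_{\mathcal E}\,\epsilon_1\le K\ell\,\eta L\sum_{s=t_0}^t\big(1+\|\nabla f(\bar x^{(s)})\|/\sigma\big).$$
Together these give $\mathbb E[1_{\mathcal E}\beta^2]\le K\ell^8\theta^2$. By Markov's inequality, $\mathcal E'$ fails with probability at most $K\ell^8\theta^2$.

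**Step 4: conclusion.** On $\mathcal E'$, the first bound in (12) and Lemma 2 allow $R=K$. The second bound in (12), together with (4), gives (9). Apply Lemma 3 to $s=t_0+1,\dots,t$:
$$\|A_t-A_\star\|^2+\|q_t-q_\star\|^2\le K(e^{-\ell/K}+\beta^2)\qquad\text{on }\mathcal E'.$$
Choose $\ell=\lceil2K\log(1/\theta)\rceil$ with this $K\ge1$. Outside $\mathcal E'$, use $\|A_t-A_\star\|^2\le4n$. This proves (1).

The quantity inside the expectation in (2) equals $\frac{\sigma^2}n\big|\|V_t\|^2-\|m_\star\|^2-\operatorname{Tr}\Gamma_\star\big|$. It is at most $K\sigma^2(\beta+\|q_t-q_\star\|)$ on $\mathcal E'$, and at most $\sigma^2(K+2Z_t^2)$ everywhere. Taking expectations proves (2), since $\theta\log^4(1/\theta)$ is bounded.

**The form (ATC) with $\zeta=0$.** Put $V_s=(X^{(s)}-\eta\,\partial F^{(s)})U/(\eta\sigma)$ and $V_{-1}=0$, and build $g_s,N_s$ from step $s+1$. The same recursion holds, with $g=0$ and $\|g_s\|\le\eta L\|V_s\|$, so Steps 1–3 carry over. Now (4) reads $\langle V_s^\top V_sA_s,A-A_s\rangle\ge0$, while $C_s=(m_s^\top m_s+\Gamma_s)A_s$. Thus (9) follows from the first bound in (12), and Step 4 gives (1). $\square$

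### A.4 Proof of Theorem 2

Let $Y_t=X^{(t)}U$, $V_t=Y_t/\|Y_t\|+\tau N^{(t)}U$ and $A_t=W_\perp^{(t)}$. By (3), the contraction factor $\rho_t=\|Y_{t+1}\|/\|Y_t\|=\|V_tA_t\|$ satisfies
$$\lambda\,\sigma_{\min}(V_t)\le\rho_t\le\lambda\|V_t\|.\tag{13}$$
Since $\mathbb E\|V_t\|^2=1+\tau^2$, Jensen's inequality gives the upper bound of the theorem.

**Integrability.** Project onto a $(d-k)$-dimensional subspace orthogonal to the columns of $Y_t$. This shows that $V_t^\top V_t$ dominates $\tau^2/(dk)$ times a standard $k\times k$ Wishart matrix with $d-k$ degrees of freedom. The inverse of that Wishart matrix has mean $I/(d-2k-1)$. So $\mathbb E\rho_t^{-2}$ and $\mathbb E\rho_t^2$ are bounded uniformly in $t$, in the start, and in $d\ge4n$. In particular, the variables $\log\rho_t$ are uniformly integrable. Also $A_t$ is almost surely unique, so the process is Markov.

**The limit $d\to\infty$.** Take any sequence of starts with $d\to\infty$. Pass to a subsequence along which $Y_0^\top Y_0/\|Y_0\|^2$ converges. For each $t$,
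$$V_t^\top V_t-\frac{Y_t^\top Y_t}{\|Y_t\|^2}\to\frac{\tau^2}kI\qquad\text{in probability.}$$
For $\Gamma\succ0$, the minimizer of $\operatorname{Tr}(A^\top\Gamma A)$ over $\mathcal M_\perp$ is unique, hence continuous in $\Gamma$. By induction on $t$, the triple $(\frac k{\tau^2}V_t^\top V_t,A_t,\rho_t)$ converges in probability to a deterministic limit, which we now denote by $(\Gamma_t,A_t,\rho_t)$.

With $\hat A_t=A_t/\rho_t$ and $R=k+k/\tau^2$, the limit satisfies
$$\Gamma_{t+1}=\hat A_t^\top\Gamma_t\hat A_t+I,\qquad\Gamma_t\succeq I,\qquad\operatorname{Tr}\Gamma_t=R.$$
By (13), $\rho_t^2$ lies between $\lambda^2\tau^2/k$ and $R\lambda^2\tau^2/k$.

**Counting the fast rounds.** Apply Lemma 1 to the matrices $\hat A_t$, with $g=m_t=0$. Here $\langle C_t,\hat A_t\rangle=R-k$ and $\Phi_{\hat A_t}(q_t)=k-\frac12\log\det\Gamma_t$. Optimality of $A_t$ gives $\langle C_t,A_{t+1}^\top\rangle\ge\langle C_t,A_t\rangle$. Therefore
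$$\langle C_t,\hat A_{t+1}^\top-\hat A_t\rangle\ge(R-k)\Big(\frac{\rho_t}{\rho_{t+1}}-1\Big)\ge(R-k)\log\frac{\rho_t}{\rho_{t+1}}.$$
Sum claim 1 of Lemma 1 over $t$, and use $0\le\log\det\Gamma_t\le k\log R$. This gives $c\sum_{t\ge0}u_t^2\le\frac R2\log R$.

Suppose that $\rho_t\le\lambda$. Then $\|\hat A_t\|_2\ge1$, so $\Delta_t=I-\hat A_t\hat A_t^\top-\Gamma_t^{-1}$ has an eigenvalue at most $-1/R$. By claim 2, $u_t\ge1/(aR)$. Hence this happens in at most $T_0=128R^9\log R$ rounds altogether. Since always $\rho_t^2\ge\lambda^2/R$, every $T$ satisfies
$$\sum_{t<T}\log\rho_t\ge T\log\lambda-\tfrac12T_0\log R.$$

**Back to finite $d$.** Let $\alpha_{d,T}$ be the infimum over starts of $\frac1T\mathbb E\log(\|Y_T\|/\|Y_0\|)$. The sequence of starts above was arbitrary, so uniform integrability gives
$$\liminf_{d\to\infty}\alpha_{d,T}\ge\log\lambda-\frac{T_0\log R}{2T}.$$
The Markov property, applied to consecutive blocks of length $T$, gives $\liminf_t\frac1t\mathbb E\log\|Y_t\|\ge\alpha_{d,T}$ for every $T$. We may therefore take $\varepsilon_d=\max\{0,\log\lambda-\sup_T\alpha_{d,T}\}$, which tends to zero. $\square$

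### A.5 Proof of Theorem 3

In the setting of (4), define
$$e^2=\|Y\|^2-\|Y'\|^2+2\langle B,Y'\rangle=\max_{A\in\mathcal M_\perp}\big(\|Y\|^2+\|Y'\|^2-2\langle YA,Y'\rangle\big),$$
where the second equality is (4). It follows that $\|Y'-YA\|\le e$ for every $A\in\mathcal M_\perp$. Taking $A=A^\circ$ shows that $\|Y\|,\|Y'\|\le e/\sqrt p$.

Write $\partial F^{(t)}U=G_0+G_1+N$, where $G_0=G(\bar x^{(t)})U$, $N=\xi^{(t)}U$ and $\|G_1\|\le L\|X^{(t)}U\|$. Choose $A\in\mathcal M_\perp$ with $\|G_0A\|\le\sqrt n\zeta'$, and put $\chi=\zeta+\zeta'/\sqrt p$. Then
$$|\langle G_0,Y'\rangle|=|\langle G_0,Y'-YA^\top\rangle+\langle G_0A,Y\rangle|\le\sqrt n\,\chi e.$$
In both cases below, $X^{(t)}U$ is $Y$ or $Y'$. So $\eta\le p/(8L)$ gives $2\eta|\langle G_1,Y'\rangle|\le e^2/4$.

**(CTA).** Take $Y=X^{(t)}U$ and $B=-\eta\,\partial F^{(t)}U$, so that $Y'=X^{(t+1)}U$. Using $\|Y'-Y\|\le e$,
$$\|Y'\|^2\le\|Y\|^2-\tfrac34e^2+2\eta(\sqrt n\chi+\|N\|)e-2\eta\langle N,Y\rangle.$$
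The last term has mean zero. Young's inequality and $e^2\ge p\|Y\|^2$ give
$$\mathbb E\|Y'\|^2\le(1-\tfrac p4)\mathbb E\|Y\|^2+4n\eta^2(\chi^2+\sigma^2).$$

**(ATC).** Take $Y=(X^{(t-1)}-\eta\,\partial F^{(t-1)})U$ and $B=0$, with $Y=0$ when $t=0$. Then $Y'=X^{(t)}U$ and $\|Y'\|\le\|Y\|$. The next value of $Y$ is $Y^+=Y'-\eta(G_0+G_1+N)$. Given the past,
$$\begin{aligned}\mathbb E\|Y^+\|^2&\le\|Y\|^2-\tfrac34e^2+2\eta\sqrt n\chi e+2n\eta^2\zeta^2+\tfrac1{32}e^2+n\eta^2\sigma^2\\&\le(1-\tfrac p4)\|Y\|^2+6n\eta^2(\chi^2+\sigma^2).\end{aligned}$$

Unrolling either recursion gives $\mathbb E\,\Xi_t\le24\eta^2(\chi^2+\sigma^2)/p$.

Mixing preserves the mean, so the standard descent inequality applies:
$$\mathbb Ef(\bar x^{(t+1)})\le\mathbb Ef(\bar x^{(t)})-\frac\eta2\mathbb E\|\nabla f(\bar x^{(t)})\|^2+\frac{\eta L^2}2\mathbb E\,\Xi_t+\frac{L\eta^2\sigma^2}{2n}.$$
Summing over $t<T$,
$$\frac1T\sum_{t<T}\mathbb E\|\nabla f(\bar x^{(t)})\|^2\le\frac{2F_0}{\eta T}+\frac{L\eta\sigma^2}n+\frac{24L^2\eta^2(\chi^2+\sigma^2)}p.$$
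Take the largest $\eta\le p/(8L)$ for which each of the last two terms is at most $\varepsilon/3$, and take $T\ge6F_0/(\eta\varepsilon)$. $\square$

### A.6 Proof for Example 1

Let $m\ge2$, let $W=W_\star$ have edge weights $w_e$, and put $H=(I+W)^{-1}\succ0$. The graph is a tree, so the matrix-tree theorem gives $\det(I-W_\perp)=n\prod_ew_e$. For $e=\{i,j\}$,
$$\frac{\partial}{\partial w_e}\log\det(I-W_\perp^2)=\frac1{w_e}-\kappa_e,\qquad\kappa_e=H_{ii}+H_{jj}-2H_{ij}>0.$$
Lowering a weight is always feasible, so $\kappa_e\le1/w_e$.

Flipping signs on one side of the bipartition turns $I+W$ into a positive definite matrix with nonpositive off-diagonal entries. Such a matrix has a nonnegative inverse. Hence $H_{ij}\le0$, and $H_{ii}\le\kappa_e\le1/w_e$.

Now let $e=\{i,j\}$ be a path edge. Let $e'=\{i,l\}$ be the lightest leaf edge at $i$, so that $w_{e'}\le1/m$. Row $l$ of $(I+W)H=I$ gives $|H_{li}|\le H_{ii}$ and $H_{ll}\le1+H_{ii}$. Therefore $\kappa_{e'}\le1+4/w_e$. Moving weight from $e$ to $e'$ is feasible, so
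$$m\le\frac1{w_{e'}}\le\kappa_{e'}+\frac1{w_e}\le1+\frac5{w_e}.$$
Thus the path weights sum to at most $5$.

Assign to each node the centered position of its path node. The resulting vector $v$ has $\|v\|^2=\Theta(m^4)$ and $v^\top(I-W)v\le5$. So $I-W_\perp$ has an eigenvalue $O(m^{-4})$, and $S(W_\star)=\Omega(\sigma^2m^4/n)=\Omega(\sigma^2n)$.

For comparison, give weight $1/8$ to path edges and $1/(4m)$ to leaf edges. The resulting $W$ is positive semidefinite, and all effective resistances $R_{ij}$ are at most $16m$. Hence
$$S(W)\le\frac{\sigma^2}n\operatorname{Tr}(I-W)^\dagger=\frac{\sigma^2}{n^2}\sum_{i<j}R_{ij}\le8m\sigma^2.\qquad\square$$
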